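# The exact range of constant parameters for a modified proximal point algorithm with demicontractive mappings in Hadamard spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tang, Zhu, Chang, Liu and Li proved the Δ-convergence of a proximal point algorithm for finitely many convex functions and demiclosed demicontractive mappings with a common solution. They require a relaxation parameter δ to dominate all the demicontractive constants. We replace this requirement by an explicit weaker condition, keeping the algorithm and the other hypotheses. For constant parameters, the new condition is necessary and sufficient for convergence in all Hadamard spaces and for all such data. It can be strictly more restrictive than its Hilbert space counterpart, and it depends on how the geodesic combination is bracketed. The proof rests on a formula for the best demicontractive constant of a mean of mappings with a common fixed point.

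**Keywords:** Hadamard space, proximal point algorithm, demicontractive mapping, Fréchet mean, Δ-convergence.

**2020 Mathematics Subject Classification:** 47H09, 47J26, 53C23.

## 1. Introduction

The proximal point algorithm of Martinet [11] and Rockafellar [14] minimizes a convex function by iterating its resolvent. Bačák extended it to Hadamard spaces (see [1]), where it has since been combined with many fixed point iterations.

Let $C$ be a nonempty closed convex subset of a Hadamard space. Given convex functions $g_1,\dots,g_l$ and demicontractive mappings $T_1,\dots,T_m,S$ with constants $k_1,\dots,k_m,k$, we look for a point of
$$\Gamma=Fix(S)\cap\bigcap_{i=1}^m Fix(T_i)\cap\bigcap_{j=1}^l\operatorname{argmin}g_j .$$
Following Chang et al. [6], Tang et al. [16] studied the algorithm
$$\begin{cases}u_n=J_\lambda^{g_l}\circ\cdots\circ J_\lambda^{g_1}(x_n),\\ y_n=\beta_{n,0}u_n\oplus\beta_{n,1}G_1u_n\oplus\cdots\oplus\beta_{n,m}G_mu_n,\\ x_{n+1}=(1-\alpha_n)u_n\oplus\alpha_nKy_n,\end{cases}\tag{1.1}$$
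where $G_ix=\delta x\oplus(1-\delta)T_ix$ and $Kx=\delta x\oplus(1-\delta)Sx$. Their Theorem 3.1 gives Δ-convergence to a point of $\Gamma$ when $\Gamma\ne\emptyset$, the mappings are demiclosed at zero, the coefficients stay in a compact subinterval of $(0,1)$, and
$$\max\{k,k_1,\dots,k_m\}\le\delta<1.\tag{1.2}$$

Condition (1.2) makes every mapping in (1.1) quasinonexpansive. The general results in Hadamard spaces known to us also stay within this class. These include the convergence theorems of Khatibzadeh and Mohebbi [9], the calculus of compositions and barycentres of Bërdëllima, Lauster and Luke [3], and the work on products in [17]. For Halpern-type variants see [9, 13].

More is known in Hilbert spaces. Starting with Hicks and Kubicek [7], one may use mappings that increase the distance to a solution, provided that later averaging compensates. The calculus of Bartz, Dao and Phan [2] and Cegielski [5] quantifies this compensation. It extends the composition rule of Ogura and Yamada [12], whose tightness was proved in [8]. Put
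$$\gamma=\frac{1-\delta}{1-k},\qquad\gamma_i=\frac{1-\delta}{1-k_i},\qquad\bar\eta=\sum_{i=1}^m\beta_i\gamma_i.\tag{1.3}$$
For constant parameters, that calculus gives weak convergence of (1.1) when $\gamma\bar\eta<1$ and $\alpha(\gamma+\bar\eta-2\gamma\bar\eta)<1-\gamma\bar\eta$.

In this paper we determine what holds in Hadamard spaces. An explicit rule, (2.5) below, associates a number $\eta\in[\bar\eta,\infty]$ with the second line of (1.1). For constant parameters, we prove that the conclusion of [16, Theorem 3.1] holds in all Hadamard spaces, for all demiclosed data with $\Gamma\neq\emptyset$, **if and only if**
$$\gamma\bar\eta<1,\qquad\gamma\eta\le1,\qquad\alpha(\gamma+\eta-2\gamma\eta)\le1-\gamma\eta.\tag{P}$$
Sufficiency is Theorem 3.4, which also allows variable parameters and contains the theorem of Tang et al. Necessity is Theorem 4.2. In particular, the Hilbert space condition does not suffice even in locally compact two-dimensional Hadamard spaces.

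The index used below is the averagedness constant of [2, 5], and the shape of the last inequality in (P) comes from [12]. Our contributions are the sharp rule for means in Hadamard spaces, the treatment of the equality cases, and the necessity of (P).

## 2. Preliminaries

A *Hadamard space* is a complete geodesic space $(X,d)$ in which
$$d^2((1-t)x\oplus ty,z)\le(1-t)d^2(x,z)+td^2(y,z)-t(1-t)d^2(x,y)\tag{2.1}$$
for all $x,y,z\in X$ and $t\in[0,1]$. Here $(1-t)x\oplus ty$ is the point of the unique geodesic $[x,y]$ at distance $td(x,y)$ from $x$. A bounded sequence *Δ-converges* to $x$ if $x$ is the asymptotic centre of each of its subsequences. In a locally compact Hadamard space this is ordinary convergence.

For $k\in[0,1)$, a mapping $T:C\to C$ with $Fix(T)\ne\emptyset$ is *$k$-demicontractive* if
$$d^2(Tx,p)\le d^2(x,p)+kd^2(x,Tx)\qquad(x\in C,\ p\in Fix(T)).$$
It is *demiclosed at zero* if $Tx=x$ whenever $x_n$ Δ-converges to $x$ and $d(x_n,Tx_n)\to0$.

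**Lemma 2.1** ([1]). *Let $g:C\to(-\infty,\infty]$ be proper, convex and lower semicontinuous, and let $\lambda>0$. The resolvent $J_\lambda^gx=\operatorname{argmin}_{y\in C}[g(y)+d^2(x,y)/(2\lambda)]$ is nonexpansive, its fixed points are the minimizers of $g$, and for each minimizer $p$,*
$$d^2(J_\lambda^gx,p)\le d^2(x,p)-d^2(x,J_\lambda^gx).$$

**Lemma 2.2** ([1, 10]). *The Δ-limit of a sequence in $C$ lies in $C$, and nonexpansive self-mappings of $C$ are demiclosed at zero. Suppose that $F\ne\emptyset$, that $d(x_n,p)$ is nonincreasing for each $p\in F$, and that all Δ-limits of subsequences of $\{x_n\}$ lie in $F$. Then $\{x_n\}$ Δ-converges to a point of $F$.*

The *Fréchet mean* of finitely many points $w_i$, with positive weights $\omega_i$ of sum one, is the unique minimizer $y$ of $\sum\omega_id^2(\cdot,w_i)$. For two points it is $\omega_1w_1\oplus\omega_2w_2$.

**Lemma 2.3** ([15]). *The mean $y$ lies in the closed convex hull of the $w_i$, and*
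$$d^2(y,p)\le\sum\omega_i\big(d^2(w_i,p)-d^2(w_i,y)\big)\qquad(p\in X).\tag{2.2}$$
*If $y'$ is the mean of points $w_i'$ with the same weights, then $d(y,y')\le\sum\omega_id(w_i,w_i')$.*

Moving $y$ slightly towards $w_j$ cannot decrease the minimized sum. By the triangle inequality this gives
$$\omega_jd(y,w_j)\le\sum_{i\ne j}\omega_id(y,w_i).\tag{2.3}$$

A combination of three or more points has several possible meanings, and we treat them together. A *nested mean* is specified by a bracketing of the entries, in any order, in which each bracket encloses at least two entries or smaller brackets. The weight of a bracket is the sum of the weights inside it. Brackets are evaluated from the inside out as Fréchet means with normalized weights. Binary bracketings give the usual iterated geodesic combinations, and a single bracket gives the Fréchet mean.

We do not use the second inequality of [16, Lemma 2.3]. It fails for the three endpoints of a unit tripod with equal weights: at the centre it would give $0\le1-4/3$, even with each pair counted once.

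**Lemma 2.4** ([4]). (i) *Ultralimits of pointed Hadamard spaces are Hadamard spaces.*

(ii) *Let $(Y,d_Y)$ be a finite metric tree and let $\varepsilon>0$ satisfy $\varepsilon\operatorname{diam}Y<\pi/2$. Collapse $\{0\}\times Y$ in $[0,\infty)\times Y$ to a point $o$, and set*
$$d^2((\tau,\xi),(\tau',\xi'))=\tau^2+\tau'^2-2\tau\tau'\cos(\varepsilon d_Y(\xi,\xi')).$$
*The resulting Euclidean cone is a locally compact Hadamard space.*

**Definition 2.5.** Fix $p\in X$ and write $f=d^2(\cdot,p)$. A point $w$ has *index $\theta\in[0,\infty)$ at $u$* if
$$\theta\,(f(u)-f(w))\ge(1-\theta)\,d^2(u,w).$$
It is *tight* if equality holds. We put $c(\theta)=1/\theta-1$ for $\theta\in(0,\infty]$.

Index $0$ means $w=u$. The triangle inequality shows that index $\theta$ implies
$$d(u,w)\le2\theta\,d(u,p).\tag{2.4}$$
If $T$ is $k$-demicontractive and $Tp=p$, then $Tu$ has index $1/(1-k)$ at $u$. By (2.1), $\delta u\oplus(1-\delta)Tu$ then has index $(1-\delta)/(1-k)$ at $u$.

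**Definition 2.6.** For weights $\omega_i$ and numbers $\theta_i\in[0,\infty)$, not all zero, put
$$\bar\theta=\sum\omega_i\theta_i,\qquad e_i=\omega_i|\theta_i-1|,\qquad D=\max\Big\{0,\ 1-\bar\theta,\ 2\max_ie_i-\sum_ie_i\Big\}.$$
Their *combined index* is
$$\theta=\frac{\bar\theta}{1-(\bar\theta-1)^2+D^2}.\tag{2.5}$$
We set $\theta=\infty$ if the denominator is not positive, or if some $\theta_i=\infty$. The index of a nested mean is obtained by applying this rule to each bracket, from the inside out.

Since $\bar\theta-1=\sum\pm e_i$, we have $D\le|\bar\theta-1|$. Hence $\theta\ge\bar\theta$, with equality if $\bar\theta\le1$. When $\theta$ is finite,
$$c(\theta)=1-\bar\theta+D^2/\bar\theta.\tag{2.6}$$
For two entries, (2.5) reads
$$\theta=\frac{\omega_1\theta_1+\omega_2\theta_2}{1-4\omega_1\omega_2(\theta_1-1)_+(\theta_2-1)_+}.\tag{2.7}$$
The numerator is the Hilbert space value.

## 3. Main results

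The standing assumptions of this section are the following.

1. $C$ is a nonempty closed convex subset of a Hadamard space $X$.
2. The functions $g_j:C\to(-\infty,\infty]$ are proper, convex and lower semicontinuous, and $\lambda>0$. We write $R^0=I$ and $R^j=J_\lambda^{g_j}\circ R^{j-1}$.
3. The mappings $T_1,\dots,T_m,S:C\to C$ are demicontractive with constants $k_1,\dots,k_m,k\in[0,1)$, and are demiclosed at zero.
4. The number $\delta\in[0,1)$ is arbitrary, and the second line of (1.1) is a nested mean.

For positive weights $\beta_0,\dots,\beta_m$ of sum one and a bracketing, let $\eta$ be the index of the nested mean whose entries have indices $0,\gamma_1,\dots,\gamma_m$. Then $\eta\ge\bar\eta$, where $\bar\eta$ is given by (1.3).

**Lemma 3.1.** *Let $w_i$ have index $\theta_i$ at $u$, let $y$ be their Fréchet mean, and suppose that the combined index $\theta$ is finite. Then:*

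(i) *$y$ has index $\theta$ at $u$;*

(ii) *if $y=u$, then $w_i=u$ for all $i$;*

(iii) *if $y$ is tight and $y\ne u$, then $\theta=\bar\theta$, and every $w_i$ with $\theta_i>0$ is tight and different from $u$.*

*Proof.* Put $r=d(u,y)$, $\rho_i=d(u,w_i)$ and $h_i=d(y,w_i)$. By (2.2),
$$f(u)-f(y)\ge\sum\omega_i\big(c(\theta_i)\rho_i^2+h_i^2\big),\tag{3.1}$$
where $c(\theta_i)\rho_i^2$ is read as $0$ when $\theta_i=0$. Define
$$s_i=\begin{cases}\rho_i,&\bar\theta\le1,\\ r+h_i,&\bar\theta>1,\ \theta_i>1,\\ r-h_i,&\bar\theta>1,\ \theta_i\le1.\end{cases}$$
Then $s_i=0$ when $\theta_i=0$, so we can write $s_i=\theta_i(r+t_i)$ for every $i$. For $\theta_i>0$, the triangle inequality and the sign of $c(\theta_i)$ give
$$c(\theta_i)\rho_i^2+h_i^2\ge c(\theta_i)s_i^2+(s_i-r)^2=(1-\theta_i)r^2+\theta_it_i^2.\tag{3.2}$$
For $\theta_i=0$ the two outer expressions are equal. Thus
$$f(u)-f(y)\ge(1-\bar\theta)r^2+\sum\omega_i\theta_it_i^2.\tag{3.3}$$

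We claim that
$$\sum\omega_i\theta_i|t_i|\ge Dr.\tag{3.4}$$
If $\bar\theta\le1$, Lemma 2.3 gives $r\le\sum\omega_i\rho_i$, and so even $\sum\omega_i\theta_it_i\ge(1-\bar\theta)r=Dr$. If $\bar\theta>1$, we may assume $D>0$. In this case $\omega_i\theta_i|t_i|=|\omega_ih_i-e_ir|$. Choose $j$ with $e_j$ maximal. By (2.3),
$$\sum_{i\ne j}(\omega_ih_i-e_ir)-(\omega_jh_j-e_jr)\ge Dr,$$
which proves the claim.

By the Cauchy–Schwarz inequality, $\sum\omega_i\theta_it_i^2\ge D^2r^2/\bar\theta$. Now (i) follows from (3.3) and (2.6). If $y=u$, then (3.3) forces every $s_i$ to vanish, which gives (ii).

In the situation of (iii), equality holds in (3.1)–(3.4) and in the Cauchy–Schwarz step. So for $\theta_i>0$ the point $w_i$ is tight and $|t_i|=Dr/\bar\theta$. If $\bar\theta\le1$, then $\theta=\bar\theta$. The signed form of (3.4) then gives $t_i\ge0$, and hence $\rho_i>0$, whenever $\theta_i>0$.

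Let $\bar\theta>1$. Since $D<\bar\theta$, we have $s_i>0$ whenever $\theta_i>0$. For $\theta_i\le1$ we have $\rho_i\ge s_i$, and for $\theta_i>1$ equality in (3.2) gives $\rho_i=s_i=r+h_i$. Hence $w_i\ne u$ whenever $\theta_i>0$.

Finally, fix $i$ with $\theta_i>1$. Then $y\in[u,w_i]$, and (2.1) together with tightness yields
$$-c(\theta)r^2\le-c(\theta_i)r\rho_i-r(\rho_i-r),$$
that is, $r+t_i=\rho_i/\theta_i\le r/\theta$. By (2.6),
$$1-D/\bar\theta\le2-\bar\theta+D^2/\bar\theta,$$
or $\bar\theta(\bar\theta-1)\le D(D+1)$. Therefore $D=\bar\theta-1$ and $\theta=\bar\theta$. □

Applying (i) from the innermost brackets outwards, and (ii) and (iii) in the opposite order, we obtain the following.

**Lemma 3.2.** *Let $w_i$ have index $\gamma_i$ at $u$, and let $y$ be a nested mean of $u,w_1,\dots,w_m$ with $\eta<\infty$. Then $y$ has index $\eta$ at $u$. If $y=u$, then all $w_i=u$. If $y$ is tight and $y\ne u$, then $\eta=\bar\eta$.*

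**Lemma 3.3.** *In the setting of Lemma 3.2, let $z$ have index $\gamma$ at $y$, let $0<\alpha<1$, and put $x^+=(1-\alpha)u\oplus\alpha z$. If* (P) *holds, then $f(x^+)\le f(u)$, with equality only if $u=w_1=\dots=w_m=y=z$.*

*Proof.* Put $\rho=d(u,y)$, $\sigma=d(y,z)$, $r=d(u,z)$, and
$$c_1=c(\eta),\qquad c_2=c(\gamma),\qquad c_3=1-\alpha.$$
By (2.1) and Lemma 3.2,
$$f(u)-f(x^+)\ge\alpha Q,\qquad Q=c_1\rho^2+c_2\sigma^2+c_3r^2.$$
Moreover,
$$c_1c_2+c_2c_3+c_3c_1=\frac{1-\gamma\eta-\alpha(\gamma+\eta-2\gamma\eta)}{\gamma\eta},\tag{3.5}$$
which is nonnegative by (P). We show in each case that $Q\ge0$. If $f(x^+)=f(u)$, it follows that $Q=0$ and that $y$ and $z$ are tight. By Lemma 3.2 it then suffices to deduce $u=y=z$.

*Case $c_1,c_2\ge0$.* Clearly $Q\ge0$. Equality gives $r=0$, $\rho=\sigma$ and $(c_1+c_2)\rho^2=0$. This settles the case unless $c_1=c_2=0$. Then $\gamma=\eta=1$, so $\bar\eta<\eta$ by (P), and Lemma 3.2 gives $y=u$.

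*Case $c_1<0$.* Since $\gamma\eta\le1$, we have $c_2>0$. By the Cauchy–Schwarz inequality and (3.5),
$$c_2\sigma^2+c_3r^2\ge\frac{c_2c_3}{c_2+c_3}(\sigma+r)^2\ge|c_1|\rho^2,$$
so $Q\ge0$. Suppose that $f(x^+)=f(u)$ and $\sigma+r>0$. Then $\rho=\sigma+r$ and $c_2\sigma=c_3r=|c_1|\rho=:t>0$. Thus $z$ is an interior point of $[u,y]$, and tightness gives
$$f(y)=f(u)+t\rho,\qquad f(z)=f(u)+tr.$$
This contradicts the strict convexity of $f$ in (2.1).

*Case $c_2<0$.* Now $c_1>0$, and the same argument with $(c_1,\rho)$ and $(c_2,\sigma)$ interchanged gives $Q\ge0$. In a nontrivial equality case, $u$ would be an interior point of $[y,z]$ with $f(u)=f(y)+t\rho$ and $f(z)=f(y)+t\sigma$. This again contradicts (2.1). □

**Theorem 3.4.** *Assume* (1)–(4) *and $\Gamma\ne\emptyset$. Let $\{x_n\}$ be generated by* (1.1) *from any $x_0\in C$, where*
$$0<a\le\alpha_n\le b<1,\qquad\beta_{n,i}\ge a,\qquad\sum_{i=0}^m\beta_{n,i}=1.$$
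*The bracketing may depend on $n$. Suppose that $(\alpha_n,\eta_n,\bar\eta_n)$ satisfies* (P) *for every $n$, and that $\sup_n\gamma\bar\eta_n<1$. Then $\{x_n\}$ is Fejér monotone with respect to $\Gamma$ and Δ-converges to a point of $\Gamma$.*

*Proof.* **(I) Fejér monotonicity.** Let $p\in\Gamma$. Lemmas 3.3 and 2.1 give
$$d^2(x_{n+1},p)\le d^2(u_n,p)\le d^2(x_n,p)-\sum_{j=1}^ld^2(R^jx_n,R^{j-1}x_n).$$
Hence $d(x_n,p)$ is nonincreasing, $d(u_n,p)$ has the same limit, and
$$d(R^jx_n,R^{j-1}x_n)\to0\qquad(1\le j\le l).\tag{3.6}$$
By (2.4), the sequences $\{G_iu_n\}$, $\{y_n\}$ and $\{Ky_n\}$ are bounded.

**(II) The residuals tend to zero.** We claim that
$$\mu_n:=d(u_n,y_n)+d(y_n,Ky_n)+\sum_id(u_n,G_iu_n)\to0.\tag{3.7}$$
Otherwise, pass to a subsequence along which $\mu_n\ge\varepsilon>0$, the bracketing is fixed, and all coefficients converge. Their limits lie in $(0,1)$.

Each bracket has weight at least $a$, so its index is at most $\eta_n/a\le1/(a\gamma)$. By the continuity of (2.5), these indices converge to the indices for the limiting weights, which are finite. Since $\sup_n\gamma\bar\eta_n<1$, the limiting parameters satisfy (P).

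Take an ultralimit of $(X,p)$ along this subsequence. Let $u,w_i,y,z,x^+$ be the classes of $u_n,G_iu_n,y_n,Ky_n,x_{n+1}$. The index inequalities pass to the limit, and so does the minimizing property of each Fréchet mean. Thus these points satisfy the hypotheses of Lemma 3.3. By (I), $d(x^+,p)=d(u,p)$, so the points all coincide. This contradicts $\mu_n\ge\varepsilon$.

**(III) Δ-convergence.** Since $\delta<1$, (3.7) gives $d(u_n,T_iu_n)\to0$ and $d(y_n,Sy_n)\to0$. Let a subsequence of $\{x_n\}$ Δ-converge to $x^*$. By (3.6) and (3.7), the corresponding subsequences of $\{R^jx_n\}$ and $\{y_n\}$ also Δ-converge to $x^*$. The mappings $J_\lambda^{g_j}$, $T_i$ and $S$ are demiclosed at zero, so $x^*\in\Gamma$. Lemma 2.2 finishes the proof. □

**Remark 3.5.** Under (1.2) we have $\gamma,\gamma_i\le1$, so $\eta_n=\bar\eta_n\le1-a$ for every bracketing. Also
$$1-\gamma\eta_n-(\gamma+\eta_n-2\gamma\eta_n)=(1-\gamma)(1-\eta_n)\ge0.$$
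Hence Theorem 3.4 contains [16, Theorem 3.1]. It also allows $\delta=0$ for arbitrary $k,k_i<1$: use a single Fréchet mean, choose the weights so that $\gamma\bar\eta<1$, and take $\alpha$ small enough.

## 4. Necessity of the parameter condition in Hadamard spaces

We first find extremal configurations in trees, and then lift them to cones.

Consider a nested mean in a metric tree. Its entries are copies of a base point $u$, with assigned index $0$, and points $v_i$, each occurring once, with assigned index $1/(1-k_i)$. Every bracket is assumed to contain some $v_i$, and a single entry $v_i$ is allowed. Define the *cost* recursively by
$$E(u)=0,\qquad E(v_i)=-k_id^2(u,v_i),\qquad E(y)=\sum\omega_i\big(E(w_i)+d^2(y,w_i)\big),$$
where the last formula applies to a bracket with entries $w_i$ and mean $y$.

**Lemma 4.1.** *Let such a nested mean have index $\theta\in(0,\infty]$, and let $\rho\ge0$. Its entries can be placed in a finite metric tree so that its value $y$ satisfies $d(u,y)=\rho$ and $E(y)\le c(\theta)\rho^2$.*

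*Proof.* If $\rho=0$, place everything at $u$. Otherwise rescale to $\rho=1$. The assertion is clear for a single $v_i$, and we proceed by induction.

Let the outer bracket have entries $w_i$ with indices $\theta_i$. It suffices to place $u$ and the $w_i$ in a tree so that $w_i=u$ when $\theta_i=0$, their mean $y$ has distance $1$ from $u$, and the right side of (3.1) is at most $c(\theta)$. Indeed, the trees supplied by the induction hypothesis can then be glued on along the segments $[u,w_i]$. The result is a tree, and the means in its subtrees are unchanged.

If some $\theta_j=\infty$, put $w_j$ at distance $1/\omega_j$ from $u$ and the other entries at $u$. The right side of (3.1) is then $-1$.

Now let all $\theta_i$ be finite. If $\bar\theta\le1$, take $u=0$ and $w_i=\theta_i/\bar\theta$ on the real line. If $\bar\theta>1$, choose $j$ with $e_j$ maximal and put
$$h_j=|\theta_j-1|-D\theta_j/\bar\theta,\qquad h_i=|\theta_i-1|+D\theta_i/\bar\theta\quad(i\ne j).$$
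When $D>0$ we have $\theta_j>1$ and $\omega_jh_j=\sum_{i\ne j}\omega_ih_i$. Thus all $h_i\ge0$.

Take a star with centre $y$, and put $u$ at distance $1$ on one leg. Place $w_i$ at distance $h_i$ from $y$, on the leg of $u$ if $\theta_i\le1$ and on a leg of its own otherwise. No leg carries more than half of $\sum\omega_ih_i$. For $D>0$ this follows from the preceding identity. For $D=0$ it follows from $2e_j\le\sum e_i$ and $\bar\theta>1$. So all directional derivatives of $\sum\omega_id^2(\cdot,w_i)$ at $y$ are nonnegative, and $y$ is the mean.

In both configurations (3.2) is an equality, with $|t_i|=D/\bar\theta$ whenever $\theta_i>0$. The right side of (3.1) is therefore $1-\bar\theta+D^2/\bar\theta\le c(\theta)$. □

**Theorem 4.2.** *Fix $k,k_i,\delta\in[0,1)$, $\alpha\in(0,1)$, positive weights $\beta_i$ of sum one, and a bracketing. Suppose that* (P) *fails. Then there exist a locally compact Hadamard space $X$, Lipschitz demicontractive mappings $T_i,S:X\to X$ with constants $k_i,k$, and $x_0\in X$ with the following property. For $g_j=0$, the set $\Gamma$ is a single point $o$, and* (1.1) *with these constant parameters satisfies*
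$$d(x_n,o)=\Lambda^n\quad(n\ge0)$$
*for some $\Lambda\ge1$. Unless $\gamma=\eta=\bar\eta=1$, one can take $\Lambda>1$ and $X$ a Euclidean cone over a finite tree.*

These mappings are demiclosed at zero, since they are continuous and $X$ is locally compact. Together with Theorem 3.4, this proves the equivalence stated in the introduction.

*Proof.* **(I) Reduction to a quadratic form.** With $c_1,c_2,c_3$ as in Lemma 3.3, consider
$$q(s,t)=c_1s^2+c_2t^2+c_3(s+t)^2\qquad(s,t\in\mathbb R).$$
Suppose first that $q\ge0$. Then $\eta<\infty$, since otherwise $q(1,0)=-\alpha$. Also $c_1+c_2\ge0$, and the determinant (3.5) is nonnegative.

If $c_1+c_2>0$, then $c_3<1$ gives $c_1c_2+c_1+c_2>0$, that is, $\gamma\eta<1$. Then (P) would hold. Hence $c_1+c_2=0$, and the determinant forces $c_1=c_2=0$. So $\gamma=\eta=1$, and the failure of (P) means $\bar\eta=1$. In this case take $X=\mathbb R$, $x_0=1$ and
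$$T_ix=-\frac{1+k_i}{1-k_i}x,\qquad Sx=-\frac{1+k}{1-k}x.$$
Then $y_n=-x_n$ and $K=-I$, so $x_n=1$ for all $n$, while $\Gamma=\{0\}$.

From now on assume that $q(s,t)<0$ for some $s,t$.

**(II) A configuration in a tree.** Put $u=0$, $y=s$ and $z=s+t$ in a real interval. We apply Lemma 4.1 twice.

- At the base point $u$, apply it to the second line of (1.1), with $G_iu$ replaced by $\delta u\oplus(1-\delta)v_i$. By (2.7), this nested mean has index $\eta$.
- At the base point $y$, apply it to $\delta y\oplus(1-\delta)v$, where $v$ has assigned index $1/(1-k)$. This mean has index $\gamma$.

Glue the two trees to the interval along $[u,y]$ and $[y,z]$, so that the two means take the values $y$ and $z$. In the resulting finite tree $Y$, their costs $E_1,E_2$ satisfy
$$\mathcal E:=E_1+E_2+(1-\alpha)d_Y^2(u,z)\le q(s,t)<0.$$
Means depend continuously on their entries. We may therefore move each of $v_1,\dots,v_m,v$ to the tip of a new short edge, recompute the means, and keep $\mathcal E<0$. This ensures $v_i\ne u$ and $v\ne y$.

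**(III) Lifting to the cone.** Form the cone of Lemma 2.4 over $Y$, write $|x|=d(x,o)$, and let $\varepsilon\to0$. Call a family $\hat w=(\tau_\varepsilon,\xi_\varepsilon)$ a *lift* of $w\in Y$ if $\tau_\varepsilon=1+O(\varepsilon^2)$ and $\xi_\varepsilon\to w$. Any two lifts satisfy
$$d^2(\hat w,\hat w')=\varepsilon^2\big(d_Y^2(w,w')+o(1)\big).\tag{4.1}$$

For lifts $\hat w_i=(\tau_i,\xi_i)$, put $\psi(\xi)=\sum\omega_i\tau_i\cos(\varepsilon d_Y(\xi,\xi_i))$. Then
$$\sum\omega_id^2((\tau,\xi),\hat w_i)=\sum\omega_i\tau_i^2+\tau^2-2\tau\psi(\xi).$$
So their mean $\hat w=(\tau,\xi)$ has $\tau=\psi(\xi)=\max\psi=1+O(\varepsilon^2)$, and
$$|\hat w|^2=\sum\omega_i\big(|\hat w_i|^2-d^2(\hat w,\hat w_i)\big).\tag{4.2}$$
The functions $2\varepsilon^{-2}(\sum\omega_i\tau_i-\psi)$ converge uniformly on the compact tree $Y$ to $\sum\omega_id_Y^2(\cdot,w_i)$, which has a unique minimizer. Hence $\hat w$ is a lift of the mean of the $w_i$.

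Fix $0<\nu<-\mathcal E/2$ and put $\hat u=(1,u)$. Let $\hat v_i$ have direction $v_i$ and
$$|\hat v_i|^2=1+\varepsilon^2\big(k_id_Y^2(u,v_i)-\nu\big).$$
Compute the nested mean $\hat y$ from these points in the cone. Let $\hat v$ have direction $v$ and
$$|\hat v|^2=|\hat y|^2+\varepsilon^2\big(kd_Y^2(y,v)-\nu\big).$$
Put $\hat z=\delta\hat y\oplus(1-\delta)\hat v$ and $\hat x=(1-\alpha)\hat u\oplus\alpha\hat z$. Induction over the brackets, using (4.1) and (4.2), gives
$$|\hat y|^2\ge1-\varepsilon^2(E_1+\nu+o(1)),\qquad|\hat z|^2\ge|\hat y|^2-\varepsilon^2(E_2+\nu+o(1)).$$
One more application of (4.2) yields
$$|\hat x|^2\ge1-\alpha\varepsilon^2(\mathcal E+2\nu+o(1)).$$

We can thus fix $\varepsilon$ with $\varepsilon\operatorname{diam}Y<\pi/4$ so that $\Lambda:=|\hat x|>1$ and
$$|\hat v_i|^2<|\hat u|^2+k_id^2(\hat u,\hat v_i),\qquad|\hat v|^2<|\hat y|^2+kd^2(\hat y,\hat v).\tag{4.3}$$
We may also require that $\hat y$ and $\hat v$ have different directions, as $\hat u$ and $\hat v_i$ already do.

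**(IV) The mappings.** Let $\xi$ be the direction of $\hat x$. Glue a second copy of $Y$ to $Y$ along $[u,\xi]$, reversing the orientation of this segment. Exchanging the copies is an isometry $\iota$ of the new tree, and $\iota u=\xi$.

Let $X$ be the cone over the new tree. It contains the previous cone as a closed convex subset. The map $\Phi(\tau,\zeta)=(\Lambda\tau,\iota\zeta)$ is a similarity of $X$ with $\Phi\hat u=\hat x$.

Choose a small ball $B$ around $\hat u$ such that the sets $\Phi^nB$, $n\ge0$, are disjoint, $B$ misses the rays from $o$ through the $\hat v_i$, and
$$|\hat v_i|^2\le|x|^2+k_id^2(x,\hat v_i)\qquad(x\in B).$$
Let $\varphi:X\to[0,1]$ be Lipschitz, with $\varphi(\hat u)=1$ and $\varphi=0$ outside $B$. Using the radial scaling of the cone, define
$$T_i(\Phi^nx)=\Phi^n(\varphi(x)\hat v_i)\qquad(x\in B,\ n\ge0),$$
and let $T_i=o$ elsewhere.

The pieces have a common Lipschitz constant and disjoint supports, so $T_i$ is Lipschitz. Its only fixed point is $o$. For $x\in B$, the function
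$$t\mapsto|t\hat v_i|^2-k_id^2(x,t\hat v_i)$$
is a convex quadratic, and it is at most $|x|^2$ at $t=0$ and $t=1$. It is therefore at most $|x|^2$ on $[0,1]$, and so $T_i$ is $k_i$-demicontractive. Define $S$ in the same way from the pair $(\hat y,\hat v)$ in (4.3).

The resolvents of $g_j=0$ are the identity, and $\Phi$ commutes with means. Starting from $x_0=\hat u$, we obtain $x_n=\Phi^n\hat u$, and hence $|x_n|=\Lambda^n$. □

**Corollary 4.3.** *Let $T_i$ be $k_i$-demicontractive mappings with a common fixed point. Let $Vx$ be a fixed nested mean of $T_1x,\dots,T_mx$, and let $\theta$ be its index, computed from the numbers $1/(1-k_i)$.*

*If $\theta<\infty$, then $Fix(V)=\bigcap Fix(T_i)$ and $V$ is $(1-1/\theta)$-demicontractive. No smaller constant is valid in all Hadamard spaces. If $\theta=\infty$, then $V$ need not be demicontractive.*

*Proof.* The positive assertions follow from Lemma 3.1, applied to each bracket. Let $k'<1-1/\theta$. Lemma 4.1 gives a tree configuration with $E(y)+k'd_Y^2(u,y)<0$. Perturb and lift it as in (II) and (III), with $\nu$ and then $\varepsilon$ small. This gives $|\hat y|^2>|\hat u|^2+k'd^2(\hat u,\hat y)$. Define $T_i$ as in (IV), using only the ball $B$. Then $Vo=o$ and $V\hat u=\hat y$, so the constant $k'$ is not valid. □

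In particular, for $k<1/2$ the best constant for the midpoint of two $k$-demicontractive mappings with a common fixed point is $k/(1-k)$. In Hilbert spaces it is $k$.

**Example 4.4.** Let $m=2$, $k=k_1=k_2=1/2$, $\delta=0$ and $(\beta_0,\beta_1,\beta_2)=(7/8,1/16,1/16)$. Then $\gamma=2$ and $\bar\eta=1/4$, and (1.2) fails.

For the Fréchet mean, and for the bracketing $(u\oplus T_1u)\oplus T_2u$, we get $\eta=1/4$. Convergence is then guaranteed exactly when $\alpha\le2/5$. For the bracketing $u\oplus(T_1u\oplus T_2u)$ we get $\eta=\infty$, so every $\alpha\in(0,1)$ admits an example with unbounded iterates. In a Hilbert space these three algorithms coincide.

**Example 4.5.** Let $k_i=k>\delta$ for all $i$, and let $m=2^s$. Combine the points $G_iu$ by $s$ rounds of midpoints, and then combine the result with $u$. By (2.7), each round lowers $1/(\theta-1)$ by one, until the index becomes infinite. The initial value of this quantity is $(1-k)/(k-\delta)$.

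Hence no constant $\alpha,\beta_0\in(0,1)$ guarantee convergence once $s\ge(1-k)/(k-\delta)$. For a common constant $k$, condition (1.2) is therefore exactly what is needed for a guarantee that is independent of the number of mappings and of the bracketing.
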